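# WHY DOES CONDITIONAL VENDI BOUND POSTERIOR DIVERSITY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint-minus-conditioning kernel entropy is at least the averaged conditional entropy. On a finite catalogue, the excess has a sharp bound that depends only on the conditions. The existing proof of this certificate invokes quantum data processing. We give a direct proof by capping every conditional eigenvalue at a level $s$ and raising that level from zero to one. The capped joint covariance never exceeds $s$ times the conditioning covariance. Taking logarithms and integrating proves the lower bound in three lines, and the same path gives the upper bound. The argument applies directly to infinite-dimensional features and continuous conditions. It also extends the exact equality criterion from finite catalogues to arbitrary condition laws.

## 1 INTRODUCTION

Suppose a generator spreads its output evenly over $r$ orthogonal feature directions at each prompt. The directions may change with the prompt. Every conditional covariance is then at most $I/r$, so the joint and prompt covariances satisfy $\rho_{AB}\le r^{-1}I\otimes\rho_B$. Taking logarithms shows that their entropies differ by at least $\log r$, which is the within-prompt entropy.

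For uneven spectra, this comparison sees only the largest eigenvalue. The conclusion nevertheless remains true. It is the hard part of the sharp conditioning certificate of Anonymous (2026, Theorems 3.1 and B.1), where it is deduced from joint convexity of quantum relative entropy. We show that the elementary comparison suffices when it is made at every spectral level. This gives two results.

1. **A direct proof of the full certificate.** Both bounds follow from the chain rule for a trace and the fact that inversion reverses operator order. We use no form of strong subadditivity, data processing or joint convexity, and we prove every entropy inequality that we need.
2. **Equality for arbitrary condition laws.** The lower bound contains a single inequality. Inspecting it determines when the two entropies agree, including for continuous conditions.

## 2 Targets and Related Work

Let $\mathcal H_A,\mathcal H_B$ be separable real or complex Hilbert spaces, and let $Y$ be a random condition in a standard Borel space. Each condition $y$ has a unit feature vector $\psi(y)\in\mathcal H_B$ and an output state $\rho_y$ on $\mathcal H_A$, both strongly measurable in $y$. A state is a positive operator of trace one. For a generator with conditional law $Q_y$ and unit output features $\phi$, one takes $\rho_y=\mathbb E_{X\sim Q_y}\phi(X)\phi(X)^*$. Put

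$$\ell(y,z)=\langle\psi(y),\psi(z)\rangle,\qquad \sigma_y=\psi(y)\psi(y)^*,$$

$$\rho_{AB}=\mathbb E[\rho_Y\otimes\sigma_Y],\qquad \rho_A=\mathbb E\rho_Y,\qquad \rho_B=\mathbb E\sigma_Y .$$

With $S(\rho)=-\operatorname{Tr}\rho\log\rho$, the two targets are

$$H_{\rm post}=\mathbb E\,S(\rho_Y),\qquad G=S(\rho_{AB})-S(\rho_B).$$

The exponential of $G$ is the conditional Vendi score (Jalali et al., 2026). We write $r_{ya}$ for the eigenvalues of $\rho_y$ in a complete orthonormal eigenbasis $(e_{ya})_a$.

For $0\le R\le I$ and positive trace-class $T$, the expression $\operatorname{Tr}[T(-\log R)]$ means the integral of $-\log x$ against $\operatorname{Tr}[T\,P_R(dx)]$, where $P_R$ is the spectral measure of $R$. It lies in $[0,\infty]$, with $-\log0=\infty$ and $0\cdot\infty=0$. For a state $\rho$ of finite entropy, relative entropy is $D(\rho\|\tau)=\operatorname{Tr}[\rho(-\log\tau)]-S(\rho)$. Mutual information is $I(A:B)=D(\rho_{AB}\|\rho_A\otimes\rho_B)$.

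**Position within existing work.** For finite mixtures of matrices, $G\ge H_{\rm post}$ is the inequality behind additivity for entanglement-breaking channels. Shor (2002) obtains it from strong subadditivity. King (2003, Eq. 25) instead applies the Lieb–Thirring inequality to a block factorisation and differentiates in the exponent. In the kernel setting, Wu & Farnia (2026) also use strong subadditivity, to prove concavity of $G$.

Strong subadditivity and data processing themselves have short proofs. Nielsen & Petz (2005) use the relative modular operator. Ruskai (2007) uses a Schwarz inequality for left and right multiplication operators. Lin et al. (2023) compose two isometries on auxiliary spaces, apply monotonicity of the logarithm, and purify. Most recently, Yoeli & Gour (2026) and Girardi (2026) derive the integral formula of Frenkel (2023) by counting eigenvalues, after which data processing follows from contraction of hockey-stick divergences. Each of these routes first establishes a general theorem about matrices. That theorem must then be specialised and extended to the infinite-dimensional, continuous setting above. Our argument needs neither the general theorem nor the extension.

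The closest earlier idea is that separable states satisfy $\rho_{AB}\le I\otimes\rho_B$, so monotonicity of the logarithm gives $G\ge0$ (Cerf & Adami, 1999; Horodecki & Horodecki, 1999). Our other tools are also established. The chain rule is the trace identity underlying Birman–Solomyak spectral averaging (Simon, 1998). Operator monotone derivatives yield submodular trace functions (Audenaert et al., 2010), including log-Vendi (Bilmes et al., 2026). Slicing a spectrum by height is the usual layer-cake device, which also appears in the proofs of Frenkel's formula. Our contribution is the capped path, which turns the argument for $G\ge0$ into a proof of $G\ge H_{\rm post}$. We know of no earlier use of it for this inequality.

## 3 THE CERTIFICATE FROM A RISING SPECTRAL CAP

The following statement combines Theorems 3.1 and B.1 of Anonymous (2026).

**Theorem 3.1** (Sharp conditioning certificate)**.** *Assume $S(\rho_A),S(\rho_B)<\infty$. Then $G$ and $H_{\rm post}$ are finite, and*

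$$0\le G-H_{\rm post}=S(\rho_A)-H_{\rm post}-I(A:B)\le S(\rho_A)-H_{\rm post}. \tag{1}$$

*Suppose also that $Y$ takes $m$ values with probabilities $p_y>0$. Write $L_{yz}=\ell(y,z)$, $D_p=\operatorname{diag}(p)$, and $H(p)$ for Shannon entropy. Then*

$$G-H_{\rm post}\le C(p,L):=H(p)-S(D_p^{1/2}LD_p^{1/2}). \tag{2}$$

*The gap equals $C(p,L)$ when the $\rho_y$ have pairwise orthogonal supports, and zero when they coincide. If $L=I$, the gap is zero for every output ensemble. If $\dim\mathcal H_A\ge m$ and the gap is zero for every finite-entropy ensemble, then $L=I$.*

We use two calculus facts, each proved in a few lines in Appendix A. First, the logarithm preserves order:

$$0\le R\le M\le I,\quad T\ge0\quad\Longrightarrow\quad \operatorname{Tr}[T(-\log R)]\ge\operatorname{Tr}[T(-\log M)]. \tag{3}$$

Second, $x-x\log x$ has derivative $-\log x$. Along an increasing path $R_s=\int_0^s\dot R_u\,du$ ending at a state $R_1$, this gives

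$$1+S(R_1)=\int_0^1\operatorname{Tr}[\dot R_s(-\log R_s)]\,ds. \tag{4}$$

**Capping the spectra gives the lower bound.** For $0<s\le1$, replace each eigenvalue $r_{ya}$ by $\min(r_{ya},s)$. The capped eigenvalue grows at unit speed until $s$ reaches $r_{ya}$. The resulting joint operator and its velocity are therefore

$$R_s=\mathbb E[\min(\rho_Y,s)\otimes\sigma_Y],\qquad \dot R_s=\mathbb E[\mathbf 1(\rho_Y>s)\otimes\sigma_Y].$$

This path increases from $0$ to $\rho_{AB}$. Since $\min(\rho_y,s)\le sI$,

$$R_s\le s\,I\otimes\rho_B. \tag{5}$$

Insert this comparison into equation 4 using equation 3:

$$\begin{aligned}
1+S(\rho_{AB})&\ge\int_0^1\operatorname{Tr}\big[\dot R_s\,(-\log s-I\otimes\log\rho_B)\big]\,ds\\
&=\mathbb E\sum_a\int_0^{r_{Ya}}(-\log s)\,ds+\operatorname{Tr}\big[\rho_{AB}(-I\otimes\log\rho_B)\big]\\
&=1+H_{\rm post}+S(\rho_B).
\end{aligned} \tag{6}$$

The middle line uses $\operatorname{Tr}\dot R_s=\mathbb E\,\#\{a:r_{Ya}>s\}$ and $\int_0^1\dot R_s\,ds=\rho_{AB}$. All terms are nonnegative, so Tonelli's theorem justifies each interchange. Thus equation 6 holds in $[0,\infty]$ for every condition law and in every dimension.

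**The same path gives the upper bound.** On a finite catalogue, put $v_{ya}=e_{ya}\otimes\psi(y)$. Then $\dot R_s$ is the sum of $p_yv_{ya}v_{ya}^*$ over the pairs with $r_{ya}>s$. Each such pair satisfies $R_s\ge p_ys\,v_{ya}v_{ya}^*$. Equation 3 with $T=v_{ya}v_{ya}^*$ therefore gives $\operatorname{Tr}[T(-\log R_s)]\le-\log(p_ys)$. By equation 4,

$$1+S(\rho_{AB})\le\sum_{y,a}p_y\int_0^{r_{ya}}-\log(p_ys)\,ds=1+H_{\rm post}+H(p). \tag{7}$$

This is the familiar bound on the entropy of a mixture. Equations 6 and 7 are the two sides of the certificate. Appendix B.1 checks finiteness, the mutual-information identity and the endpoint cases.

**Equality can be read from the same comparison.** Equation 6 tests the comparison in equation 5 only on directions that are still growing. If all conditional states coincide, the two operators agree on those directions and nothing is lost. The general criterion is as follows.

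**Theorem 3.2** (Equality for any condition law)**.** *Assume $S(\rho_A),S(\rho_B)<\infty$, and let $Y'$ be an independent copy of $Y$. Then*

$$G=H_{\rm post}\quad\Longleftrightarrow\quad \ell(Y,Y')\,(\rho_Y-\rho_{Y'})=0\ \text{ almost surely}.$$

The proof is in Appendix B.2. On a finite catalogue, the criterion says that $\rho_y$ is constant on each connected component of the graph of nonzero overlaps. This recovers the equality statement of Anonymous (2026, Theorem 3.2), which is an instance of the structure theory of Hayden et al. (2004). A Gaussian conditioning kernel never vanishes, so it gives equality exactly when $\rho_Y$ is almost surely constant.

## 4 Discussion and Limitations

The certificate needs less than data processing because the joint covariance is given as a mixture of products. Each output factor can be capped in its own eigenbasis and then compared with $sI$. The relative position of those bases never enters equation 6. Nor does that calculation use purity of $\sigma_y$, so it proves the inequality of Shor and King for every measurable mixture of product states.

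The argument does not prove strong subadditivity for general states. We also do not reprove the separate trace-distance estimate in Anonymous (2026, Eq. 5), or that paper's truncation and sampling results. Theorem 3.1 depends on none of them.

## REFERENCES

Anonymous. When does conditional Vendi measure posterior diversity? Submission to ICLR 2027, 2026.

Koenraad Audenaert, Fumio Hiai, and Dénes Petz. Strongly subadditive functions. *Acta Mathematica Hungarica*, 128:386–394, 2010.

Jeff A. Bilmes, Gantavya Bhatt, and Arnav M. Das. How much is a dataset worth? Scaling laws, the Vendi score, and matrix spectral functions, 2026. arXiv:2605.29448.

Nicolas J. Cerf and Christoph Adami. Quantum extension of conditional probability. *Physical Review A*, 60:893, 1999.

Péter E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum*, 7:1102, 2023.

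Filippo Girardi. Frenkel's formula without complex analysis, 2026. arXiv:2612.11682.

Patrick Hayden, Richard Jozsa, Dénes Petz, and Andreas Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. *Communications in Mathematical Physics*, 246:359–374, 2004.

Michał Horodecki and Paweł Horodecki. Reduction criterion of separability and limits for a class of distillation protocols. *Physical Review A*, 59:4206, 1999.

Mohammad Jalali, Azim Ospanov, Amin Gohari, and Farzan Farnia. Conditional Vendi score: Prompt-aware diversity evaluation for generative AI models and LLMs. In *AISTATS*, PMLR 300:1369–1377, 2026.

Christopher King. Maximal p-norms of entanglement breaking channels. *Quantum Information and Computation*, 3:186–190, 2003. arXiv:quant-ph/0212057.

Ting-Chun Lin, Isaac H. Kim, and Min-Hsiu Hsieh. A new operator extension of strong subadditivity of quantum entropy, 2023. arXiv:2211.13372.

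Michael A. Nielsen and Dénes Petz. A simple proof of the strong subadditivity inequality, 2005. arXiv:quant-ph/0408130.

Mary Beth Ruskai. Another short and elementary proof of strong subadditivity of quantum entropy. *Reports on Mathematical Physics*, 60:1–12, 2007.

Peter W. Shor. Additivity of the classical capacity of entanglement-breaking quantum channels. *Journal of Mathematical Physics*, 43:4334–4340, 2002.

Barry Simon. Spectral averaging and the Krein spectral shift. *Proceedings of the American Mathematical Society*, 126:1409–1413, 1998.

Youqi Wu and Farzan Farnia. Do large language models capture the diversity in their training data?, 2026. arXiv:2609.02275.

Goni Yoeli and Gilad Gour. A half-page proof of Frenkel's integral formula, 2026. arXiv:2612.06196.

**Guide to the appendices.** Appendix A proves the standard facts in equations 3 and 4. Appendix B.1 finishes Theorem 3.1. Appendix B.2 proves the additional equality criterion.

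## A Two facts from operator calculus

**Lemma A.1** (Löwner's monotonicity of the logarithm)**.** *Equation 3 holds for every positive trace-class $T$.*

*Proof.* For $x\in[0,1]$,

$$-\log x=\int_0^\infty\Big(\frac1{x+t}-\frac1{1+t}\Big)dt, \tag{8}$$

with a nonnegative integrand. By Tonelli's theorem, it suffices to show $(R+t)^{-1}\ge(M+t)^{-1}$ for $t>0$. Put $U=R+t$ and $V=M+t$. Then $U^{-1/2}VU^{-1/2}\ge I$, so its inverse satisfies $U^{1/2}V^{-1}U^{1/2}\le I$. Hence $V^{-1}\le U^{-1}$. □

**Lemma A.2** (Chain rule)**.** *Let $\dot R_s\ge0$ be integrable in trace norm on $[0,1]$, and put $R_s=\int_0^s\dot R_u\,du$. If $\operatorname{Tr}R_1=1$, then equation 4 holds in $[0,\infty]$.*

*Proof.* Let $\lambda_i$ be the eigenvalues of $R_1$. We claim that every continuous $g$ on $[0,1]$ satisfies

$$\sum_i\int_0^{\lambda_i}g(x)\,dx=\int_0^1\operatorname{Tr}[\dot R_s\,g(R_s)]\,ds.$$

For $g(x)=x^n$, integrate the derivative of the absolutely continuous function $\operatorname{Tr}R_s^{n+1}$. By the product rule and cyclicity, this derivative is $(n+1)\operatorname{Tr}[\dot R_sR_s^n]$ almost everywhere. Both sides of the claim are linear in $g$ and bounded in absolute value by $\sup|g|$, so Weierstrass approximation proves it for all continuous $g$. Now take $g(x)=\min(k,-\log x)$ and let $k\to\infty$ by monotone convergence. □

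The path in Section 3 satisfies these hypotheses. The projection $\mathbf 1(\rho_y>s)$ is jointly measurable in $(y,s)$ by Borel functional calculus and separability of the trace class. Its trace norm is $\#\{a:r_{ya}>s\}$, whose integral over $s$ is one. Fubini's theorem and $\min(r,s)=\int_0^s\mathbf 1(r>u)\,du$ then give $R_s=\int_0^s\dot R_u\,du$.

## B Endpoints and equality

### B.1 The remaining clauses of the certificate

These checks are routine, and the endpoint examples are those of Anonymous (2026). We include Klein's inequality to keep them self-contained.

**Lemma B.1** (Klein's inequality)**.** *States $\rho,\tau$ satisfy $S(\rho)\le\operatorname{Tr}[\rho(-\log\tau)]$. Equality at a finite value forces $\rho=\tau$.*

*Proof.* Let $(\lambda_i,u_i)$ and $(\mu_j,w_j)$ be complete orthonormal eigensystems of $\rho$ and $\tau$. The scalar inequality $\lambda_i-\lambda_i\log\lambda_i\le\mu_j-\lambda_i\log\mu_j$ is strict unless $\lambda_i=\mu_j$. Sum it with weights $|\langle u_i,w_j\rangle|^2$. Finite equality forces $\langle u_i,(\rho-\tau)w_j\rangle=(\lambda_i-\mu_j)\langle u_i,w_j\rangle=0$ for all $i,j$. □

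*Proof of Theorem 3.1.* In a product eigenbasis of the marginals,

$$\operatorname{Tr}[\rho_{AB}(-\log(\rho_A\otimes\rho_B))]=S(\rho_A)+S(\rho_B).$$

Lemma B.1 shows that $S(\rho_{AB})$ is finite and that $I(A:B)=S(\rho_A)-G\ge0$. Equation 6 gives $H_{\rm post}\le G<\infty$. This proves equation 1.

For a finite catalogue, let $Z$ have columns $\sqrt{p_y}\,\psi(y)$. The operators $\rho_B=ZZ^*$ and $\Gamma=Z^*Z=D_p^{1/2}LD_p^{1/2}$ have the same nonzero eigenvalues. Thus $C(p,L)=H(p)-S(\rho_B)$, and equation 7 is equation 2.

If every $\rho_y$ equals $\rho$, then $\rho_{AB}=\rho\otimes\rho_B$ and $G=S(\rho)=H_{\rm post}$. If the output supports are pairwise orthogonal, or if $L=I$, the vectors $v_{ya}$ with $r_{ya}>0$ are orthonormal. The nonzero eigenvalues of $\rho_{AB}$ are then the corresponding $p_yr_{ya}$. Hence $S(\rho_{AB})=H(p)+H_{\rm post}$, and the gap is $C(p,L)$. This is zero when $L=I$.

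For the converse, choose $m$ orthogonal pure output states. Their gap is $C(p,L)$, which must therefore vanish. Since $\Gamma$ has diagonal $p$, this says $S(\Gamma)=H(p)=\operatorname{Tr}[\Gamma(-\log D_p)]$. Lemma B.1 gives $\Gamma=D_p$, so $L=I$. □

The converse uses only one ensemble. It therefore also holds for any fixed output feature map that realises $m$ orthogonal unit vectors.

### B.2 Equality without a finite catalogue

*Proof of Theorem 3.2.* Put $M_s=sI\otimes\rho_B$. By equation 8, the amount lost in equation 6 is

$$G-H_{\rm post}=\int_0^1\!\!\int_0^\infty J(s,t)\,dt\,ds,$$

where

$$J(s,t)=\operatorname{Tr}\big[\dot R_s\big((R_s+t)^{-1}-(M_s+t)^{-1}\big)\big]
=\operatorname{Tr}\big[(R_s+t)^{-1}(M_s-R_s)(M_s+t)^{-1}\dot R_s\big].$$

This function is nonnegative and continuous in $t>0$. As $t\to\infty$,

$$t^2J(s,t)\longrightarrow K(s):=\operatorname{Tr}[(M_s-R_s)\dot R_s]\ge0.$$

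We have $M_s-R_s=\mathbb E[(s-\rho_{Y'})_+\otimes\sigma_{Y'}]$ and $\int_0^r(s-r')_+\,ds=\frac12(r-r')_+^2$. Consequently,

$$\begin{aligned}
\int_0^1K(s)\,ds&=\tfrac12\,\mathbb E\Big[|\ell(Y,Y')|^2\sum_{a,b}|\langle e_{Ya},e_{Y'b}\rangle|^2\,(r_{Ya}-r_{Y'b})_+^2\Big]\\
&=\tfrac14\,\mathbb E\big[|\ell(Y,Y')|^2\,\|\rho_Y-\rho_{Y'}\|_2^2\big].
\end{aligned} \tag{9}$$

Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and the last step symmetrises in $Y$ and $Y'$.

If $G=H_{\rm post}$, then $J(s,\cdot)=0$ for almost every $s$. Hence $K=0$ almost everywhere, and equation 9 gives the stated criterion.

Conversely, assume the criterion. Equation 9 gives $K(s)=0$ for almost every $s$. Both factors in that trace are positive, so $(M_s-R_s)\dot R_s=0$. Moreover, almost surely either $\sigma_Y\sigma_{Y'}=0$ or $\rho_Y=\rho_{Y'}$. Therefore

$$\dot R_sM_s=s\,\mathbb E[\mathbf 1(\rho_Y>s)\otimes\sigma_Y\sigma_{Y'}]=s\,\mathbb E[\mathbf 1(\rho_{Y'}>s)\otimes\sigma_Y\sigma_{Y'}]=M_s\dot R_s.$$

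We may thus move $\dot R_s$ past $(M_s+t)^{-1}$ in the second expression for $J$. This gives $J(s,\cdot)=0$ for almost every $s$, and hence $G=H_{\rm post}$. □
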